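# Rank by Rank: When Does Relative-Shift Regression Survive Aggregation?

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative-shift model regresses an outcome linearly on microbial proportions. Taxa with equal coefficients can be merged without changing the model, but an analysis at a higher taxonomic rank also merges taxa with unequal coefficients. We ask which distributions of the composition keep the regression in relative-shift form after every aggregation. We give a complete answer when taxa can be subdivided indefinitely. Either the composition is a fixed core community plus a species sampling model, or it is finite-dimensional and elliptical (or confined to a line). In the first case, coarse shift effects are averages of fine ones. In the second, some aggregation reverses a sign. Among discrete communities, pairwise interaction models also survive exactly under the Dirichlet, Dirichlet-multinomial and multinomial laws. No independence or exchangeability is assumed. We also show that no bounded number of groups suffices for the classification, and we give a nonasymptotic counterpart for finitely many taxa.

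## 1 Introduction

Microbiome data can be summarized at many resolutions. The same reads may be tabulated by strain, species or genus, or by groups learned from the data. A regression finding is hard to interpret if it depends on this choice.

Li, Li and Chen (2020) raised the concern that analyses at different ranks can disagree, and proposed the relative-shift model
$$y=\beta_1x_1+\cdots+\beta_px_p+\varepsilon ,$$
where $x$ is a vector of proportions. The contrast $\beta_j-\beta_l$ is the effect of moving abundance from taxon $l$ to taxon $j$. Their regularization methods rest on equi-sparsity: taxa with a common coefficient can be pooled without loss. Fiksel, Zeger and Datta (2022) noted a similar pooling property for compositional outcomes. Li and Wang (2026) studied the recovery of equal-coefficient groups in log-contrast models under measurement error.

None of this covers pooling taxa whose coefficients differ. If the model is correct for species, the genus-level regression is the conditional mean of $x^T\beta$ given the genus totals. It need not be linear, and a genus may inherit effects from species outside it, as in the aggregation bias of Theil (1954). Compatibility across ranks is therefore a property of the distribution of $x$. Which distributions have it?

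Three lines of earlier work are close to this question. First, regressions on all linear combinations of a random vector are linear essentially only for elliptical laws (Hardin, 1982; Eaton, 1986). Such linearity underlies the link-free theory of Li and Duan (1989). Aggregation produces only sums over disjoint groups, so it admits other laws, such as the Dirichlet. Second, the Dirichlet law is characterized by independence properties of its splits (Darroch and Ratcliff, 1971; Doksum, 1974), which are much stronger than conditions on a regression. Third, processes with exchangeable increments have linear two-sided regressions, known as the harness property (Kallenberg, 2005; Mansuy and Yor, 2005). Quadratic conditional variances lead to the Meixner processes and their bridges (Laha and Lukacs, 1960; Wesołowski, 1993; Bryc and Wesołowski, 2012). These results start from independence or from a prescribed form of the regression.

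In this paper, we classify the random compositions for which linearity survives every aggregation, with no restriction on the coarse coefficients. We are not aware of an earlier classification. Exactly one family is added to the classical elliptical one: the species sampling models of Pitman (1996), shifted by a fixed core. The main device is to group very fine taxa at random. This averages the diffuse part of a community but assigns each atom wholly to one group, and the difference allows us to separate the two parts.

## 2 Relative-Shift Regression Across Ranks

Consider a taxonomic tree of infinite depth, with finitely many taxa at each rank. Let $\mathcal S$ be its set of lineages, that is, infinite paths from the root. The taxa at rank $m$ form a finite partition $\mathcal R_m$ of $\mathcal S$, and these partitions generate the Borel sets. A *step function* is a function that is constant on the taxa of some rank.

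A community is a random probability measure $x$ on $\mathcal S$, and $\pi=E(x)$ is the mean community. We write $x(f)=\int f\,dx$.

**Assumption 1.** *The mean community $\pi$ has no atoms.*

Equivalently, the largest mean abundance at rank $m$ tends to zero as $m$ grows. An individual community may still be dominated by a few strains, and most taxa may be absent from it.

For a bounded Borel coefficient function $\beta$, the relative-shift model is
$$y=x(\beta)+\varepsilon,\qquad E(\varepsilon\mid x)=0 .$$
Step functions give the usual models with finitely many taxa. An *aggregation* is a finite Borel partition $\mathcal B=\{B_1,\ldots,B_k\}$, and $x_{\mathcal B}=\{x(B_1),\ldots,x(B_k)\}$ is the aggregated composition. As with the equi-sparsity penalty of Li, Li and Chen (2020), the groups need not be clades.

**Definition 2.1.** The community $x$ is *collapsible* if, for every $\beta$ and $\mathcal B$, there are constants $b_j$ such that $E\{x(\beta)\mid x_{\mathcal B}\}=\sum_j b_jx(B_j)$.

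The same property decides whether equi-sparsity remains meaningful when the true regression is nonlinear. The following is the analogue of the observation of Li and Duan (1989).

**Proposition 1.** *The community is collapsible if and only if the following holds for every $\mathcal B$. Whenever $y$ is square integrable and $E(y\mid x)$ depends only on $x_{\mathcal B}$, the population least squares fit on any finer aggregation can be taken to have equal coefficients within each group of $\mathcal B$.*

Two families of communities will appear.

**Definition 2.2.** The community is of *species sampling type* if it has the law of
$$\pi+\sum_{i\ge1}w_i(\delta_{\xi_i}-\nu). \tag{1}$$
Here $w_1\ge w_2\ge\cdots\ge0$ are random weights with $\sum_i w_i\le1$. The $\xi_i$ are independent draws from an atomless probability measure $\nu$, independent of the weights.

If $\rho$ is the essential supremum of $\sum_iw_i$, then (1) is the fixed core $\pi-\rho\nu\ge 0$ plus $\rho$ times a species sampling model. The law of the strain abundances is otherwise unrestricted. What is required is that the identity of each strain is independent of everything else.

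**Definition 2.3.** The community is of *elliptical type* if
$$x=\pi+T_1\mu_1+\cdots+T_d\mu_d,\qquad 1\le d<\infty. \tag{2}$$
Here the $\mu_l$ are linearly independent atomless signed measures of total mass zero. The vector $T$ has mean zero and identity covariance, and is spherically symmetric if $d\ge2$.

## 3 Theory

We first state the main result. All proofs are in Appendix A.

**Theorem 1.** *Suppose Assumption 1 holds. The community is collapsible if and only if it is of species sampling type or of elliptical type. Under (1),*
$$E\{x(\beta)\mid x_{\mathcal B}\}=x(\bar\beta)+\pi(\beta-\bar\beta), \tag{3}$$
*where $\bar\beta$ equals the $\nu$-average of $\beta$ on each group, and zero on groups of $\nu$-measure zero.*

The proof of necessity uses only models at finite ranks and groupings of their taxa.

The last term in (3) adds the same constant to every coarse coefficient, so it cancels from every contrast. The shift effect between two groups of positive $\nu$-measure is thus an average of the shift effects between their members. Definition 2.1 did not ask for this. It is forced as soon as communities have atoms with positive probability.

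The elliptical family behaves differently. Say that a *sign reversal* occurs if there are $B$ and $\beta$, with $x(B)$ nonconstant, $\beta\ge1$ on $B$ and $\beta\le0$ off $B$, for which the regression of $y$ on $x(B)$ has negative slope. Every shift of abundance into $B$ then raises the mean outcome, while the aggregated analysis reports the opposite.

**Corollary 1.** *Suppose Assumption 1 holds. The community is collapsible and free of sign reversals if and only if it is of species sampling type.*

Zero inflation also separates the families. Under (2) with $d\ge2$, a taxon with positive mean abundance is absent with probability zero, because marginals of a spherical law have no atoms away from the origin. A collapsible community in which such a taxon is sometimes absent is therefore of species sampling type, unless it varies along a single line.

In the elliptical part of the proof, aggregations into two groups are enough. For the full theorem, no bound on the number of groups will do.

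**Proposition 2.** *For every $k$, there is a community satisfying Assumption 1 that is not collapsible, although (3) holds with $\nu=\pi$ for every aggregation into at most $k$ groups.*

We next allow interactions, as in the polynomial mixture models of Scheffé (1958).

**Definition 3.1.** The community *preserves degree $r$* if, whenever $\mathcal A$ refines $\mathcal B$, every polynomial of degree at most $r$ in $x_{\mathcal A}$ has a conditional mean given $x_{\mathcal B}$ that is a polynomial of degree at most $r$.

Preserving degree one is the same as being collapsible.

**Assumption 2.** *The community is almost surely discrete.*

**Theorem 2.** *Suppose Assumptions 1–2 hold. The community preserves degrees one and two if and only if, for some $\theta>0$ and integer $N\ge1$, it is one of the following:*

1. *a Dirichlet process with parameter $\theta\pi$;*
2. *the empirical distribution of $N$ draws from such a process (Dirichlet-multinomial);*
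3. *the empirical distribution of $N$ independent draws from $\pi$ (multinomial).*

*In each case every degree is preserved.*

Linear models thus leave the law of the weights free, whereas pairwise interactions reduce it to two parameters. The Dirichlet-multinomial law, a standard working model for microbiome counts (Chen and Li, 2013), arises here from compatibility across ranks alone.

Finally, let $x$ be any random composition of $p$ taxa, with mean $\pi$. Let $x^{jl}$ be the composition obtained by merging taxa $j$ and $l$, and define
$$\Delta=\sum_{j<l}E\big|E(\pi_lx_j-\pi_jx_l\mid x^{jl})\big| .$$
We have $\Delta=0$ exactly when each $E(x_j\mid x^{jl})$ is a constant multiple of $x_j+x_l$. This says that merging two taxa always gives a relative-shift model in which the other coefficients are unchanged.

**Theorem 3.** *Let $x'=\sum_jx_j\delta_{\xi_j}$, where $\xi_1,\ldots,\xi_p$ are independent draws from $\pi$, independent of $x$. The total variation distance between the laws of $N$ reads from $x$ and from $x'$ is at most*
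$$N\Delta+2N(N-1)\sum_j\pi_j^2 .$$

Reads are conditionally independent draws from the composition, and $x'$ is a species sampling model on the $p$ taxa. The bound involves the Simpson index of the pooled population, which can be far smaller than that of an individual community.

## 4 Discussion

In this paper, we determine when a relative-shift analysis keeps its form and its signs under every aggregation. The condition is restrictive. Under (1), disjoint taxa $A$ and $A'$ have covariance $-\nu(A)\nu(A')E\sum_iw_i^2$. One positively correlated pair of disjoint taxa therefore implies that, for some model, some aggregation destroys linearity or reverses a sign.

The results concern population regressions and all possible groupings. Compatibility along one fixed tree is weaker. It holds, for example, whenever the splitting proportions at different nodes are independent.

Two questions remain open. First, Theorem 3 treats the requirement that unmerged coefficients stay unchanged, and we do not have a finite-$p$ bound under linearity alone. Second, log-contrast models also survive aggregation under a Dirichlet process. We do not know whether any other discrete community preserves both kinds of model.

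## Appendix A: Proofs of the Theoretical Results

### Proof of Proposition 1

Let $\mathcal A$ refine $\mathcal B$. In $L^2$, let $U$ and $U_0$ be the spans of the coordinates of $x_{\mathcal A}$ and $x_{\mathcal B}$, and let $W$ consist of all square-integrable functions of $x_{\mathcal B}$. Then $U_0\subseteq U\cap W$.

Collapsibility says that the projection of $U$ on $W$ lies in $U_0$. The second property says that the projection of $W$ on $U$ lies in $U_0$. Each is equivalent to $U\ominus U_0\perp W$. A general $\beta$ is a uniform limit of finitely valued functions, and $U_0$ is closed. ∎

### Proof of Theorem 1

**Sufficiency.** Under (1), condition on the weights and on the group containing each $\xi_i$. The conditional mean of $x(\beta)$ is
$$\pi(\beta)+\sum_iw_i\{\bar\beta(\xi_i)-\nu(\bar\beta)\}=x(\bar\beta)+\pi(\beta-\bar\beta).$$
This is a function of $x_{\mathcal B}$, so (3) follows.

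Under (2), $x_{\mathcal B}=\pi_{\mathcal B}+MT$ for a matrix $M$. The conditional mean $E(T\mid MT)$ is the projection of $T$ on the row space of $M$, trivially if $d=1$ and by symmetry otherwise. It is therefore linear in $MT$. In both cases an intercept can be absorbed, since the proportions sum to one.

**Random groupings.** Now suppose $x$ is collapsible. Write $x=\sum_iw_i\delta_{\xi_i}+x_c$, with $x_c$ atomless. Let $g_1,\ldots,g_k$ be nonnegative step functions summing to one. Given $x$, assign independent colours $c_i$ to the atoms, with $\mathrm{pr}(c_i=j\mid x)=g_j(\xi_i)$. Define a random probability measure $x^g$ on $\mathcal S\times\{1,\ldots,k\}$ by
$$x^g(F)=\sum_iw_iF(\xi_i,c_i)+\sum_j\int F(s,j)g_j(s)\,x_c(ds).$$
Let $X_j$ be the total mass of colour $j$.

**Lemma 1.** *Suppose the covariance matrix of $(X_1,\ldots,X_{k-1})$ is nonsingular and each $F(\cdot,j)$ is a step function. Then $E\{x^g(F)\mid X\}$ is affine in $X$.*

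*Proof.* Take $m$ so large that $g$ and $F$ depend only on the taxon at rank $m$. Independently of $x$, colour the taxa of $\mathcal R_m$ independently with probabilities $g$, and call the colouring $\chi_m$. Put
$$U_m=\int F\{s,\chi_m(s)\}\,x(ds),\qquad X_{m,j}=x(\chi_m=j).$$
Given $\chi_m$, each mixed moment of $(U_m,X_m)$ has the form
$$\Phi_m=E\Big[\prod_{r=1}^nF_r\{Z_r,\chi_m(Z_r)\}\ \Big|\ \chi_m\Big],$$
where $Z_1,\ldots,Z_n$ are reads from $x$, and each $F_r$ is $F$ or a colour indicator.

For fixed reads and large $m$, distinct values lie in distinct taxa and receive independent colours, while equal values share a colour. This is exactly how a sample from $x^g$ is coloured. By dominated convergence, $E\Phi_m\to\Phi$, the corresponding moment of $\{x^g(F),X\}$.

To compute $E\Phi_m^2$, add $n$ reads from an independent copy of $x$. By Assumption 1 the two samples almost surely share no value, so the same argument gives $E\Phi_m^2\to\Phi^2$. Hence $\Phi_m\to\Phi$ in $L^2$. Along a subsequence, all of the countably many moments converge almost surely. Fix one such realization of the colourings.

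For each of these deterministic colourings, collapsibility makes the affine least squares residual of $U_m$ on $X_m$ orthogonal to every monomial in $X_m$. The least squares coefficients converge, because the limiting covariance matrix is nonsingular. So the residual of $x^g(F)$ on $X$ is orthogonal to every monomial in the bounded vector $X$. Its conditional mean is therefore zero. ∎

**Case 1: $x$ is almost surely atomless.** Take two colours, with $g_1=1/2+f$ for a step function $|f|\le1/2$. Then $X_1=1/2+x(f)$. By Lemma 1 and rescaling, $E\{x(\beta)\mid x(f)\}$ is affine for all step functions $\beta$ and $f$. This is trivially so when $x(f)$ is constant.

Let $H$ be the space of variables $x(f)-\pi(f)$, with $f$ a step function. Let $T_1,\ldots,T_d\in H$ be orthonormal, with $d\ge2$. We follow the argument of Eaton (1986). For $u\perp v$ we have $E(u^TT\mid v^TT)=0$, so the characteristic function $\phi$ of $T$ satisfies $u^T\nabla\phi(v)=0$. Thus $\phi$ is constant on spheres, and $T$ is spherically symmetric. Jensen's inequality gives
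$$ET_1^{2r}=\frac{(2r-1)!!\,E\|T\|^{2r}}{d(d+2)\cdots(d+2r-2)}\ge\frac{(2r-1)!!\,d^r}{d(d+2)\cdots(d+2r-2)} .$$
If $H$ were infinite-dimensional, we could fix $T_1$ and let $d\to\infty$. Then $ET_1^{2r}\ge(2r-1)!!$ for all $r$, which is impossible because $T_1$ is bounded.

So $H$ is finite-dimensional. If $H=\{0\}$, then (1) holds with zero weights. Otherwise take an orthonormal basis $T$ and put $\mu_l(A)=E\{T_lx(A)\}$. These measures are linearly independent, have total mass zero, and are dominated by multiples of $\pi$. Equation (2) holds almost surely on every taxon, and hence as an identity of measures.

**Case 2: $x$ has atoms with positive probability.** Define
$$\nu=\frac{E\sum_iw_i^2\delta_{\xi_i}}{E\sum_iw_i^2}.$$
This measure is dominated by a multiple of $\pi$, so it is atomless. If all the $g_j$ are strictly positive and $u$ is a nonconstant vector, then
$$\mathrm{var}(u^TX)\ge E\sum_iw_i^2\,\mathrm{var}(u_{c_i}\mid x)>0 .$$
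Lemma 1 therefore applies to every strictly positive $g$.

*Step 1: the location of one atom.* List the taxa of some rank as $J_3,\ldots,J_k$, and put $J_1=J_2=\emptyset$. For $0<\epsilon<1/k$, let $g_j=\epsilon+(1-k\epsilon)1_{J_j}$. For a step function $\varphi$ with $\nu(\varphi)=0$, take $F(s,j)=\varphi(s)(1_{j=1}-1_{j=2})$. Then
$$x^g(F)=\sum_iw_i\varphi(\xi_i)(1_{c_i=1}-1_{c_i=2}).$$
Given $x$, the summands are independent and centred. Hence
$$E\{x^g(F)X_j\}=\epsilon(1_{j=1}-1_{j=2})\,E\sum_iw_i^2\varphi(\xi_i)=0 ,$$
and Lemma 1 gives $E\{x^g(F)\mid X\}=0$.

Multiply by $\exp(u^TX)$, with $u_1=\lambda$ and $u_2=0$, and average over $c_i$ in the $i$th summand. After division by $\epsilon$,
$$E\sum_iw_i\varphi(\xi_i)(e^{\lambda w_i}-1)\exp(u^TX^{(i)})=0,$$
where $X^{(i)}$ is $X$ without the contribution of atom $i$.

Put $x^{(i)}=x-w_i\delta_{\xi_i}$ and $f=\sum_{j\ge3}u_j1_{J_j}$. Given $x$, the mean of $|u^TX^{(i)}-x^{(i)}(f)|$ is at most $2k\epsilon\max_j|u_j|$. Let $\epsilon\to0$ and then differentiate in $\lambda$. Both operations are justified by $\sum_iw_i\le1$, and we obtain
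$$E\sum_iw_i^2\varphi(\xi_i)\exp\{\lambda w_i+x^{(i)}(f)\}=0$$
for all $\lambda$ and all step functions $f$.

Consider the probability law proportional to $E\sum_iw_i^2\delta_{(\xi_i,w_i,x^{(i)})}$. Take $\varphi=1_J-\nu(J)$ for each taxon $J$. By uniqueness of Laplace transforms, the first coordinate of this law is independent of the other two. Consequently, for every measurable $G\ge0$,
$$E\sum_iG(\xi_i,w_i,x^{(i)})=E\sum_i\int G(s,w_i,x^{(i)})\,\nu(ds), \tag{4}$$
where the sums run over the atoms. This is an identity of Mecke type. Last (2020) uses a related identity to characterize the Dirichlet process.

*Step 2: the locations of all atoms.* Order the atoms by decreasing weight, breaking ties by independent uniform marks. Pad a finite list with zero weights and independent draws from $\nu$. By integrating out the marks, we see that (4) remains valid when $G$ also depends on them.

Whether an atom has position $r$ is determined by its weight, its mark and the marked remainder. When it does, these data also determine $w$, $x_c$ and the ordered locations of the other atoms. By (4), the conditional law of $\xi_r$ given $w$, $x_c$ and $(\xi_j)_{j\ne r}$ is $\nu$. Hence the $\xi_i$ are independent draws from $\nu$, independent of $(w,x_c)$. We can write
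$$x=\eta+\sum_iw_i(\delta_{\xi_i}-\nu),\qquad \eta=x_c+\Big(\sum_iw_i\Big)\nu .$$

*Step 3: the measure $\eta$ is not random.* Fix a step function $f$ with $\nu(f)=0$, and let $Y=\eta(f)-E\eta(f)$. Use two colours, with $g_1=1/3+\epsilon f$ and $\epsilon\neq0$ small. The indicators $I_i=1_{c_i=1}$ are independent Bernoulli$(1/3)$ variables, independent of $(w,x_c)$. Also
$$X_1=\text{constant}+S+\epsilon Y,\qquad S=\sum_iw_i(I_i-1/3).$$
The law of $(S,Y)$ does not depend on $\epsilon$, and $E(S\mid Y)=0$.

Take $F(s,j)=1_{j=1}-g_1(s)$, so that $x^g(F)=\sum_iw_i\{I_i-g_1(\xi_i)\}$. We have
$$E\{I_i-g_1(\xi_i)\mid I_i\}=\kappa(I_i-1/3),\qquad \kappa=\tfrac92\,\nu\{g_1(1-g_1)\}>0.$$
Thus $E\{x^g(F)\mid X_1\}=\kappa E(S\mid X_1)$. By Lemma 1, $S$ has an affine regression on $S+\epsilon Y$, and therefore so does $Y$.

Let $\sigma^2=ES^2$ and $\tau^2=EY^2$. The centred variable $\epsilon\tau^2S-\sigma^2Y$ is uncorrelated with $S+\epsilon Y$, so its conditional mean is zero. For all small $\epsilon\ne0$, it follows that
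$$E\{(\epsilon\tau^2S-\sigma^2Y)(S+\epsilon Y)^2\}=0 .$$
The left side is a polynomial in $\epsilon$, whose linear coefficient is
$$\tau^2ES^3-2\sigma^2E(SY^2)=\tfrac2{27}\,\tau^2\,E\sum_iw_i^3 .$$
Hence $\tau=0$. Since $\eta$ has total mass one, its value on every taxon is almost surely constant. So $\eta=E\eta=\pi$, which proves (1). ∎

### Proof of Corollary 1

Under (1), $x(B)$ can be nonconstant only if $0<\nu(B)<1$. By (3), the slope is then the difference of the $\nu$-averages of $\beta$ on $B$ and $B^c$, which is at least one.

Under (2), write $\mu=(\mu_1,\ldots,\mu_d)$ and choose $A$ with $\mu(A)\neq0$. By Lyapunov's theorem, the range of a finite-dimensional atomless vector measure is convex. So some $A'\subset A$ has $\mu(A')=\mu(A)/2$. Put $B=A'\cup A^c$ and $\beta=1_B+2\cdot1_{A'}$. Then $\mu(B)=-\mu(A)/2$ and $\mu(\beta)=\mu(A)/2$. Thus $x(\beta)=\text{constant}-x(B)$, which is a sign reversal. The result follows from Theorem 1. ∎

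### Proof of Proposition 2

Choose an atomless $\nu$ and a set $A$ with $\nu(A)=1/2$, and put $\nu'=\nu(\cdot\mid A)$. For an integer partition $\lambda$ of $N$, let $L_{\lambda,\nu}$ be the law of $\sum_i(\lambda_i/N)\delta_{\xi_i}$, with independent $\xi_i\sim\nu$.

An aggregation into $k+1$ groups takes at most $(N+1)^{k+1}$ values. The probability of each value is a polynomial of degree at most $N$ in the base masses of the groups. All these marginals are therefore specified by at most $(N+1)^{2k+2}$ coefficients.

For large $N$, the number $q$ of integer partitions of $N$ exceeds this bound. So there are numbers $\epsilon_\lambda$, not all zero, such that every $(k+1)$-group marginal of $\sum_\lambda\epsilon_\lambda L_{\lambda,\nu'}$ vanishes. In particular $\sum_\lambda\epsilon_\lambda=0$. Since $L_{\lambda,\nu'}\le2^NL_{\lambda,\nu}$, we can scale the $\epsilon_\lambda$ so that
$$\sum_\lambda\big(q^{-1}L_{\lambda,\nu}+\epsilon_\lambda L_{\lambda,\nu'}\big)$$
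is a probability law giving every $\lambda$ positive probability.

Its $(k+1)$-group marginals are those of a species sampling model with mean $\nu$. Hence (3) holds for aggregations into at most $k$ groups when $\beta$ is the indicator of a subset of one group. It extends to all $\beta$ by linearity and approximation.

However, $E\{x(A)\mid\lambda\}=(1/2+q\epsilon_\lambda)/(1+q\epsilon_\lambda)$ depends on $\lambda$. This excludes (1), under which $E(x\mid w)=\pi$. The atoms exclude (2). By Theorem 1, the community is not collapsible. ∎

### Proof of Theorem 2

**Sufficiency.** In all three cases, the groups split independently given $x_{\mathcal B}$. The split of a group $B$ is either $x(B)$ times a Dirichlet vector, or $1/N$ times a Dirichlet-multinomial or multinomial vector with $Nx(B)$ trials. Its moments of order $r$ are polynomials of degree at most $r$ in $x(B)$. So every degree is preserved.

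**Necessity.** By Theorem 1 and Assumption 2, $x=\sum_iw_i\delta_{\xi_i}$, where $\sum_iw_i=1$ and the $\xi_i$ are independent draws from $\pi$, independent of $w$. Let $h\ge0$ be the largest number such that almost surely every atom has weight at least $h$.

If almost surely all atoms have weight $h$, then $x$ is multinomial. Assume otherwise. Then $E\sum_iw_i(w_i-h)>0$, and there are at least two atoms with positive probability.

*Step 1: one regression.* Split $\mathcal S$ into $k\ge3$ groups of equal $\pi$-mass, and put $X_j=x(B_j)$. Let
$$O=\sum_{i\ne j}w_iw_j1_{B_1}(\xi_i)1_{B_1}(\xi_j)=X_1^2-\lim_{m\to\infty}\sum_{J\in\mathcal R_m}x(J\cap B_1)^2 .$$
This is a bounded limit of quadratic forms, so $E(O\mid X)$ is a quadratic polynomial. Averaging over permutations of groups $2,\ldots,k$ gives
$$E(O\mid X)=a_kX_1^2+b_kX_1+c_k\sum_jX_j^2+d_k .$$
On the support of $X$, this polynomial lies between $0$ and $X_1^2$.

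For almost every $w$, each allocation of the atoms to groups gives a point of that support. Indeed, the allocation of finitely many atoms fixes $X$ to any desired accuracy. The points $(0,1,0,\ldots)$ and $(0,w_1,1-w_1,0,\ldots)$, with $w_1<1$, give $c_k=d_k=0$.

Now use the points $(w_i,1-w_i,0,\ldots)$. If $h=0$, their first coordinates can be arbitrarily small and positive, so $b_k=0$. If $h>0$, then $O=0$ whenever $X_1<2h$, and the support contains a point with $X_1=h$. In both cases,
$$E(O\mid X)=a_kX_1(X_1-h). \tag{5}$$

*Step 2: many small groups.* For a possibly empty vector $\mathbf n=(n_1,\ldots,n_r)$ of positive integers, let
$$M_{\mathbf n}(w)=\sum w_{i_1}^{n_1}\cdots w_{i_r}^{n_r},$$
where the sum is over distinct indices. Multiply (5) by $k^{r+2}X_1^{n}X_2^{n_1}\cdots X_{r+1}^{n_r}$, with $n\ge0$, and take expectations.

Each moment that appears is the probability that specified reads fall in specified groups. The factor $O$ further requires two of the reads to come from different atoms. Given which reads share an atom, this probability is either zero or $k^{-K}$, where $K$ is the number of atoms sampled. As $k\to\infty$, only the smallest possible $K$ contributes, namely $r+2$ on the left and $r+1$ on the right. The case $n=r=0$ shows that
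$$ka_k\to\theta=\frac{E\sum_{i\ne j}w_iw_j}{E\sum_iw_i(w_i-h)}\in(0,\infty).$$
The general case then gives
$$E\sum_{i\ne j}w_iw_j\,G(w_i+w_j,w^{(ij)})=\theta\,E\sum_iw_i(w_i-h)\,G(w_i,w^{(i)}) \tag{6}$$
for $G(s,v)=s^nM_{\mathbf n}(v)$. Superscripts indicate deleted weights.

*Step 3: the case $h=0$.* The symmetric function $q(\mathbf n)=EM_{\mathbf n}(w)$ is the probability that the reads form a given partition with block sizes $\mathbf n$. It satisfies the addition rule $q(\mathbf n)=\sum q(\mathbf n')$, where $\mathbf n'$ is obtained by increasing one entry by one or appending a 1. We claim that, for all $m\geq1$ and all $\mathbf n$,
$$m\,q(m,1,\mathbf n)=\theta\,q(m+1,\mathbf n). \tag{7}$$
For $m=1$, this is (6) with $n=0$. Suppose it holds for $m$. Apply the addition rule to both sides, and use (7) to cancel the terms that extend $\mathbf n$. This leaves
$$m\{q(m+1,1,\mathbf n)+q(m,2,\mathbf n)\}=\theta\,q(m+2,\mathbf n).$$
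The cases $1$ and $m$ of (7) also give
$$m\theta\,q(m,2,\mathbf n)=m\,q(m,1,1,\mathbf n)=\theta\,q(m+1,1,\mathbf n).$$
Substitution proves (7) for $m+1$.

By (7), the next read joins a given block of size $m$, rather than starting a new block, with odds $m:\theta$. New blocks receive independent labels from $\pi$. This is the urn scheme of Blackwell and MacQueen (1973), whose directing measure is the Dirichlet process with parameter $\theta\pi$.

*Step 4: the case $h>0$.* There are at most $1/h$ atoms. The functions $s^nM_{\mathbf n}(v)$ span the polynomials that are symmetric in $v$. By the Stone–Weierstrass theorem, (6) is an equality of finite measures, so it holds for all measurable $G\ge0$.

Let $N\ge2$ be the largest number of atoms that has positive probability. Take $G$ to be the indicator that $v$ has $N-1$ atoms. The left side of (6) vanishes. So all weights equal $h$ when there are $N$ atoms, and $h=1/N$.

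With $K<N$ atoms, $D(w)=\sum_iw_i(w_i-h)$ is positive. Let $H\ge0$ be supported on such configurations, and take $G=H/D$, evaluated at the configuration $(s,v)$. The right side of (6) is $\theta EH(w)$. The left side is linear in the law of $w$ restricted to $K+1$ atoms. By downward induction and normalization, $\theta$ and $N$ determine the law of $w$.

It remains to check that the Dirichlet-multinomial law with these parameters satisfies (6). Given the groups of all $N$ draws, two draws in $B_1$ differ with probability $\theta/(k+\theta)$. So (5) holds with $a_k=\theta/(k+\theta)$ and $h=1/N$, and Step 2 gives (6). ∎

### Proof of Theorem 3

Write $s=\sum_j\pi_j^2$, and let $Z=(Z_1,\ldots,Z_N)$ be the reads from $x$. Let $K_r$ be the Markov kernel that draws $L\sim\pi$ independently and replaces every occurrence of the label at position $r$ by $L$.

Let $M$ be the word $Z$ with all occurrences of $Z_r$ and $L$ masked. For $j\ne l$, and a word $m$ that is masked at position $r$ and contains neither $j$ nor $l$,
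$$\mathrm{pr}(M=m,\,Z_r=j,\,L=l)=\pi_l\,E\{x_j\,q_m(x^{jl})\}.$$
Here $q_m(x^{jl})$ is the probability of the other $N-1$ entries of $m$ under the merged composition, so $\sum_mq_m=1$. It follows that $(M,Z_r,L)$ and $(M,L,Z_r)$ are within total variation distance $\Delta$.

Filling the mask with $L$ gives the output of $K_r$. Filling it with $Z_r$ returns $Z$, unless $L$ equals one of the other $N-1$ reads. Hence $K_r$ moves the law of $Z$ by at most $\Delta+(N-1)s$. Markov kernels contract total variation, so applying $K_1,\ldots,K_N$ in turn moves it by at most $N\Delta+N(N-1)s$.

Compare this with a second procedure that uses the same draws $L_1,\ldots,L_N$, but at step $r$ relabels only the positions whose original label was $Z_r$. The two procedures agree unless some $L_r$ equals an earlier $L_{r'}$ or a later $Z_{r'}$. This has probability at most $N(N-1)s$. The second procedure gives the blocks of equal reads independent labels from $\pi$, so its output has the law of $N$ reads from $x'$. Adding the two bounds completes the proof. ∎
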